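# Weakly Homogeneous Generalized Variational Inequalities Have No Efficient Black-Box Reduction to Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a generalized variational inequality whose map $g$ has an injective leading term can be rewritten as an ordinary variational inequality without inverting $g$. The maps are accessed only through their values. Fix $\alpha\in(0,1)$ and a dimension $n$ that is large in terms of $\alpha$ ($n\ge 11$ suffices if $\alpha<1/2$). Let the leading term range over the homogeneous homeomorphisms of $\mathbb R^n$ that, together with their inverses, are $\alpha$-Hölder with constant $\kappa$ on the unit ball. We prove that every deterministic finite-precision reformulation as a variational inequality on a compact convex subset of $\mathbb R^m$, with $k$ evaluations per point, satisfies $mk\ge c\kappa^c$, where $c=c(n,\alpha)>0$. Up to the exponent, this is the cost of exhaustive search. In contrast, for every prime $p$ there is a reformulation of Borsuk–Ulam type with $O(p)$ evaluations. We also treat Lipschitz data in dimension $n\ge6$, accepting a near-violation of injectivity as an answer. Under black-box reductions, the resulting Hartman–Stampacchia-type problem is strictly harder than PPAD and strictly easier than every class PPA-$p$. The lower bounds already hold for equations, so they apply to the invariance of domain theorem.

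**Keywords** Weakly homogeneous map · Generalized variational inequality · Hartman–Stampacchia-type theorem · Invariance of domain · PPAD

**Mathematics Subject Classification** 90C33 · 65K10 · 68Q17 · 55M25

## 1 Introduction

The finite-dimensional variational inequality (VI) is the common form of many problems in optimization and equilibrium theory [7]. Its basic existence result, the Hartman–Stampacchia theorem [12], is equivalent to Brouwer's fixed point theorem. It also comes with algorithms, since a solution can be approximated by following an oriented path of pivots. Noor [19] introduced the generalized variational inequality (GVI), in which the constraint is imposed on an image $g(x)$ of the unknown. Existence theorems for GVIs were obtained by degree theory in [17,20].

Gowda and Sossa [11] deduced the solvability of weakly homogeneous VIs from properties of their leading terms. Zheng, Huang and Bai [22] carried this theory over to weakly homogeneous generalized variational inequalities (WHGVIs). Their Harker–Pang-type, Hartman–Stampacchia-type and copositivity theorems all assume that the leading term of $g$ is injective, and all rely on the fact that an injective map has degree $\pm1$. They propose efficient algorithms as a subject for further work.

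The natural first step toward an algorithm is to turn the GVI into a VI. If $g$ is a homeomorphism, the substitution $y=g(x)$ gives a VI with the map $f\circ g^{-1}$. But each evaluation of this map requires solving $g(x)=y$, which is itself a GVI. Can the inverse be avoided by adding variables, using a homotopy, or evaluating $g$ at several points? There is some reason to expect so. The topological fact involved is invariance of domain, which can be derived from Brouwer's theorem [16] and has the same strength in reverse mathematics [14].

The question can be phrased through the complexity classes of Papadimitriou [21]. The class PPAD captures Brouwer's theorem, and PPA-$p$ captures the Borsuk–Ulam theorem for the cyclic group of prime order $p$ [8]. Query lower bounds such as [13] do not answer it, because they hold for VIs as well. Göös, Kamath, Sotiraki and Zampetakis [10] separated $\bigcap_p\text{PPA-}p$ from PPAD relative to an oracle, using a problem assembled from counting problems modulo a growing list of primes. We know of no earlier result that separates GVIs with injective $g$, or invariance of domain, from PPAD.

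We obtain three results. All of them concern deterministic reductions that use only values of the maps.

(I) For every prime $p$, we give an explicit equivariant reformulation that uses $O(p)$ evaluations per point (Theorem 3.1). It covers the WHGVIs of [22, Theorem 3.8] with maps defined on all of $\mathbb R^n$.

(II) We prove that the inverse cannot be avoided in a VI reformulation (Theorem 3.3). For bi-Hölder leading terms with exponent $\alpha<1$ and constant $\kappa$, in a sufficiently large fixed dimension, every such reformulation costs a power of $\kappa$. This holds even when the solution is unique and the degree is known to be $+1$.

(III) For Lipschitz data and $n\ge6$, with near-violations of injectivity accepted as answers, we place the Hartman–Stampacchia-type theorem for WHGVIs strictly between PPAD and every PPA-$p$ (Theorem 3.4).

The main tool is a random map from $\mathbb R^n$ to $\mathbb R^5$, with signed probabilities, that looks like an embedding on any $N$ points (Theorem 3.2). Signed distributions are known in proof complexity as designs [4], and their use against reductions goes back to [3]; see also [9]. We also use Ewens' sampling formula [6] at a negative parameter, Assouad's summation over scales [1], and Klee's extension by shears [15].

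Section 2 describes the model and gives a criterion for lower bounds. Section 3.1 contains the equivariant reformulation, Sect. 3.2 the signed embedding, and Sect. 3.3 the lower bounds. Section 4 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B$ for the closed unit ball, and $e_i$ for the coordinate vectors. Put $[n]=\{1,\dots,n\}$, $s_\pm=\max\{\pm s,0\}$ and $(s)_j=s(s-1)\cdots(s-j+1)$. Constants in $O(\cdot)$ may depend on $n$, $\alpha$, $p$ and the parameter $d$ of Lemma 3.3, but on nothing else.

Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex, with projection $\Pi_K$. For continuous $f,g:\mathbb R^n\to\mathbb R^n$, the problem $\mathrm{GVI}(f,g,K)$ asks for $x$ with
$$g(x)\in K,\qquad \langle f(x),y-g(x)\rangle\ge0\quad\forall y\in K.$$
Its solutions are the zeros of the natural map
$$(f,g)^{nat}_K(x)=g(x)-\Pi_K[g(x)-f(x)],$$
whose norm we call the *residual*. The case $g=\mathrm{id}$ is $\mathrm{VI}(f,K)$.

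A continuous map $g$ is *weakly homogeneous* of degree $\delta>0$ if $g=g^\infty+o(\|x\|^\delta)$ at infinity, where the leading term $g^\infty$ is continuous and positively homogeneous of degree $\delta$. A *$\kappa$-collision* of a map $h$ is a pair $x,x'\in B$ with
$$\|x-x'\|\ge1/2,\qquad \|h(x)-h(x')\|\le1/\kappa .$$

Consider a search problem whose instances form a class $\mathscr G$ of maps $h:\mathbb R^n\to\mathbb R^n$, and whose outputs are points or pairs of points. Let $X\subset\mathbb R^n$ be finite. A quantity has *depth $k$* if a deterministic procedure computes it, for every $h:X\to\mathbb R^n$, from at most $k$ adaptively chosen values of $h$. All other computation is free.

**Definition 2.1** A *VI reformulation* of dimension $m\ge1$ and depth $k\ge1$ consists of a finite set $X$, a nonempty compact convex set $D\subset\mathbb R^m$ and, for each $z\in D$, two quantities of depth $k$: a vector $T_h(z)\in\mathbb R^m$ and an output $\pi_h(z)$ formed from points of $X$. For every $h\in\mathscr G$, we require that

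(i) $T_h$ is continuous on $D$;

(ii) $\pi_h(z)$ is an acceptable output for $h$ whenever $z$ solves $\mathrm{VI}(T_h,D)$.

The set $X$ expresses finite precision, and its size is not restricted. Nothing is charged for solving the VI exactly.

The complete problem for PPAD is End-of-Line. Each vertex of a finite set has a successor pointer and a predecessor pointer, and $v\to w$ is an edge when the two relevant pointers agree. One vertex $v_0$ is distinguished. A solution is a vertex $v$ with
$$\epsilon_v:=\mathrm{indeg}(v)-\mathrm{outdeg}(v)+\mathbf 1_{v=v_0}\ne0 .\tag{1}$$
A *reduction to End-of-Line of depth $k$* specifies the pointers and an output at each vertex, all of depth $k$, so that every solution carries an acceptable output. Reductions between other problems are defined likewise [9]. For a family of problems indexed by $\kappa$, a reduction is *efficient* if its depth and the bit lengths of its vertex names and numbers are polynomial in $\log\kappa$.

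For a prime $p$, let $W_p$ be the quotient of $(\mathbb R^n)^p$ by its diagonal, with the norm $|w|=\max_{i,j}\|w_i-w_j\|$. The cyclic shift acts on $W_p$. We use the following known facts.

**Lemma 2.1**

(a) [21] For $n\ge3$, End-of-Line reduces efficiently to finding $x$ with $\|F(x)-x\|\le1/\kappa$ for a $\kappa$-Lipschitz self-map $F$ of $[-1,1]^n$.

(b) [2,8] A continuous map from a ball about $0\in W_p$ to $W_p$ that commutes with the shift on the boundary has a zero. If the radius and the Lipschitz constant are at most $\kappa$, then finding a value of norm at most $1/\kappa$ reduces efficiently to the complete problem for PPA-$p$.

(c) [10, Sect. 7.2] For distinct primes $p$ and $q$, the complete problem for PPA-$p$ has no efficient reduction to that for PPA-$q$.

A *signed random map* on a finite set $X$ is a finite family of maps on $X$ with real weights whose sum is $1$. Independence means that weights multiply. For a map $\varphi$ on $S\subseteq X$, let $\mu[\varphi]$ be the total weight of the maps that extend $\varphi$. We call $\varphi$ a *view* if $\mu[\varphi]\neq0$, and an *$N$-view* if also $|S|\le N$.

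If $h_1$ and $h_2$ are independent, then the weight of $\chi$ under $h_2\circ h_1$ is
$$\sum_{\psi\circ\varphi=\chi}\mu_1[\varphi]\,\mu_2[\psi],\tag{2}$$
where $\varphi$ has the same domain $S$ as $\chi$, and $\psi$ has domain $\varphi(S)$. Hence an $N$-view of a composition is a composition of $N$-views. In the same way, a view of a pointwise combination of independent maps is a combination of their views.

**Lemma 2.2** Suppose that every finite $X\subset\mathbb R^n$ carries a signed random map into $\mathbb R^n$ with the following property. Each $N$-view $\varphi:S\to\mathbb R^n$ extends to some $h_\varphi\in\mathscr G$ for which no output formed from points of $S$ is acceptable. Then every VI reformulation has $5mk>N$, and every reduction to End-of-Line has $7k>N$.

*Proof* Take a VI reformulation with $5mk\le N$. There are finitely many $N$-views on its set $X$, so the chosen extensions $h_\varphi$ form a finite family $\mathscr G_0$. Let $\Delta^m\supseteq D$ be a simplex with barycentric coordinates $\beta_i$, and put
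$$F_h(z)=\Pi_D[\Pi_Dz-T_h(\Pi_Dz)].$$
Given a triangulation of $\Delta^m$, label each vertex $v$ by the least $i$ with $\beta_i(v)>0$ and $\beta_i(F_h(v))\le\beta_i(v)$. This is a Sperner labeling for every $h:X\to\mathbb R^n$. The oriented Sperner lemma gives
$$\sum_\tau\epsilon_\tau(h)=1,\tag{3}$$
where $\epsilon_\tau(h)=\pm1$ is the orientation of a fully labeled $m$-simplex $\tau$, and $\epsilon_\tau(h)=0$ for the other $m$-simplices. Each $\epsilon_\tau$ has depth $(m+1)k$.

If the mesh is small enough, then for each $\tau$ there is a point $z_\tau\in D$ that solves $\mathrm{VI}(T_h,D)$ for all $h\in\mathscr G_0$ with $\epsilon_\tau(h)\ne0$. Otherwise there would be a sequence of exceptional simplices that shrink to a point and are fully labeled for the same subfamily of $\mathscr G_0$. By continuity, the limit point would be fixed by every $F_h$ in that subfamily, a contradiction.

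Averaging (3) with the signed weights shows that some $\epsilon_\tau$ has nonzero average. Consider the procedure that computes $\epsilon_\tau(h)$ and $\pi_h(z_\tau)$ and then evaluates $h$ at the output points. It uses at most $(m+2)k+2\le N$ values. Its runs partition the set of all maps. So some run with $\epsilon_\tau\neq0$ has nonzero weight, and the values read in that run form an $N$-view $\varphi$.

The map $h_\varphi$ produces the same run. Thus $z_\tau$ solves $\mathrm{VI}(T_{h_\varphi},D)$, and the output is acceptable for $h_\varphi$. This contradicts the hypothesis.

For End-of-Line, the numbers (1) have sum $1$ and depth $4k$. The same averaging argument applies, with $5k+2\le7k$ values. □

## 3 Reformulations of WHGVIs

### 3.1 An Equivariant Reformulation for Every Prime

Let $h$ be continuous and positively homogeneous of degree $\delta>0$. Let $\Phi=h+e$, where $e$ is continuous and $\|e\|\le b$. Fix $\kappa\ge1$ and put $R=(\kappa(2b+1))^{1/\delta}$.

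Represent $u\in W_p$ with $u_p=0$, and put
$$\bar u=\frac1p\sum_iu_i,\qquad t=\min\{1,(|u|/R-1)_+\}.$$
Define $\Psi(u)\in W_p$ as the class of
$$w_i=h(u_i-t\bar u)+(1-t)e(u_i)\quad(i<p),\qquad w_p=h(-t\bar u).$$
For $p=2$, this uses the classical homotopy that derives invariance of domain from Borsuk's theorem [5].

**Theorem 3.1** The map $\Psi$ is continuous and commutes with the shift where $|u|\ge2R$. If $|\Psi(u)|\le1/\kappa$, then either $\|\Phi(u_1)\|\le|\Psi(u)|$, or two of the points $(u_i-t\bar u)/|u|$ form a $\kappa$-collision of $h$.

*Proof* Continuity is clear. If $|u|\ge2R$, then $w_i=h(u_i-\bar u)$ for all $i$. This formula is independent of the representative and commutes with the shift.

If $|u|\le R$, then $w_1-w_p=\Phi(u_1)$, which gives the first alternative. If $|u|>R$, choose $i,j$ with $\|u_i-u_j\|=|u|$. Since $t\bar u$ is a convex combination of $u_1,\dots,u_p$, the points
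$$x=(u_i-t\bar u)/|u|,\qquad x'=(u_j-t\bar u)/|u|$$
lie in $B$. They satisfy $\|x-x'\|=1$ and $\|h(x)-h(x')\|\le(1+2b)/R^\delta=1/\kappa$. □

**Remark 3.1** Assume the hypotheses of [22, Theorem 3.8] for maps on $\mathbb R^n$. Thus $g^\infty$ is injective, $\langle f^\infty(x),g^\infty(x)\rangle\ge0$ whenever $g^\infty(x)$ lies in the recession cone $K^\infty$, and $\mathrm{GVI}(f^\infty,g^\infty,K^\infty)$ has only the solution $0$.

The proof of [22, Theorem 3.1] joins $(f,g)^{nat}_K$ to $(f^\infty,g^\infty)^{nat}_{K^\infty}$ by an explicit homotopy with bounded zero set. The homotopy $g^\infty-\Pi_{K^\infty}[t(g^\infty-f^\infty)]$ continues it to $g^\infty$ and vanishes only at $0$. Running both in a large annulus gives a map $\Phi$ whose zeros are the solutions and for which $\Phi-g^\infty$ is bounded. An injective $g^\infty$ has no $\kappa$-collision for large $\kappa$. Hence every zero of $\Psi$ yields a solution of the WHGVI, and a zero exists by Lemma 2.1(b).

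### 3.2 A Signed Embedding of $\mathbb R^n$ into $\mathbb R^5$

The construction lowers the order of a partition of unity one step at a time. Each step creates new members with large supports. We label them at random, so that distant points see independent labels. The following lemma then cancels all coincidences between such labels.

**Lemma 3.1** Let $\Omega$ have $Q$ elements. There is a signed random map $\nu:\Omega\to\Omega$ with the following property. Let $a$ be a uniform tuple of $i$ distinct elements and $b$ a uniform tuple of $j$ distinct elements, where $i+j\le Q$ and $a,b,\nu$ are independent. Then every outcome of $(\nu(a),\nu(b))$ in which the two tuples share an entry has weight zero.

*Proof* Let $\gamma(l)=(-1)^{l-1}(l-1)!$, the coefficient of $s$ in $(s)_l$. Give a partition of a $q$-element subset of $\Omega$, with block sizes $l_1,l_2,\dots$, the weight
$$\frac1{(Q)_q}\prod_r Q\,\gamma(l_r).\tag{4}$$
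Adding an element to a block of size $l$ multiplies (4) by $-l/(Q-q)$. Making it a new block multiplies (4) by $Q/(Q-q)$. These factors sum to $1$. So (4) gives the marginals of a signed random partition of $\Omega$. Assign distinct, uniformly random names from $\Omega$ to its blocks, and let $\nu$ send each element to the name of its block.

An outcome of $(\nu(a),\nu(b))$ partitions the $i+j$ positions according to equal entries. By symmetry of the names, it suffices to show that this partition has weight zero. Suppose that its $r$th block has $i_r$ positions from $a$ and $j_r$ from $b$.

The coincidences between $a$ and $b$ form a partial matching $M$, which has probability $(Q)_{i+j-|M|}/((Q)_i(Q)_j)$. Only matchings inside the blocks contribute. By (4), the weight of the partition is
$$\frac1{(Q)_i(Q)_j}\prod_r\Big(Q\sum_{M_r}\gamma(i_r+j_r-|M_r|)\Big),$$
where $M_r$ runs over the partial matchings in block $r$. Counting pairs of injections into an $s$-element set gives the polynomial identity
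$$\sum_{M_r}(s)_{i_r+j_r-|M_r|}=(s)_{i_r}(s)_{j_r}.$$
For some block we have $i_r,j_r\ge1$. The right side is then divisible by $s^2$, so the factor belonging to that block vanishes. □

Now fix $N\ge1$. Let $\Omega=\{-N,\dots,N\}$, and let $\mathfrak S$ be the group of permutations of $\Omega$ that preserve parity. Let $\Delta=\{t\in\mathbb R^4_+:\sum_i t_i=1\}$.

**Lemma 3.2** For each $\sigma\in\mathfrak S^4$ there are nonnegative $O(N^2)$-Lipschitz functions $a^\sigma_i$ ($i\in[4]$) and $b^\sigma_j$ ($j\in\Omega$) on $\Delta$, with total sum $1$, such that:

(a) at each point, at most two of the $a_i^\sigma$ and at most one of the $b_j^\sigma$ are nonzero;

(b) $a^\sigma_i(t)=0$ if $t_i=0$, and all $b^\sigma_j(t)$ vanish if two coordinates of $t$ vanish;

(c) on the face $t_i=0$, we have $a^\sigma_l=a^{\rm id}_l$ and $b^\sigma_{\sigma_i(j)}=b^{\rm id}_j$ for all $l$ and $j$.

*Proof* *Step 1: exchanging zeros in the plane.* Define a continuous function $\zeta$ by
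$$\zeta(z)=(-1)^{N-j}(z-j)\quad\text{if } |z-j|\le\tfrac12,\ j\in\Omega,\qquad \zeta(z)=z\mp N\quad\text{if }\pm z\ge N .$$
Let $Z(\xi,z)=(\xi,\zeta(z))$. The set $\{\|Z\|<1/4\}$ consists of the open discs of radius $1/4$ about the points $(0,j)$, $j\in\Omega$.

Fix $j$ with $|j|<N$, and use the complex coordinate $w=\xi+\mathrm is$, where $s=z-j$. On $|w|\le3/2$, the map $Z$ is either $V(w)=\xi+\mathrm i\chi(s)$ or its conjugate. Here $\chi$ is odd, with $\chi(s)=-s$ on $[0,\frac12]$ and $\chi(s)=s-1$ on $[\frac12,\frac32]$. Since $s\chi(s)\ge s^2-|s|$,
$$\langle V(w),w/|w|\rangle\ge|w|-1\ge\tfrac14\qquad\text{for }\tfrac54\le|w|\le\tfrac32 .\tag{5}$$

Let $\omega$ equal $1$ on $[0,\frac54]$ and decrease linearly to $0$ at $\frac32$. Put
$$V_\tau(w)=e^{-\mathrm i\pi\tau\omega(|w|)}\,V\big(e^{\mathrm i\pi\tau\omega(|w|)}w\big),\qquad0\le\tau\le1 .$$
Since $V$ is odd, $V_1=V$ on $|w|\le5/4$. Follow this homotopy by the linear homotopy from $V_1$ back to $V$. All the maps involved satisfy (5), have modulus at most $3/2$, and equal $V$ on $|w|=3/2$.

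After conjugating if necessary, we obtain an $O(1)$-Lipschitz homotopy from $Z$ to itself, which we call an *exchange*. Throughout it, the set where the norm is below $1/4$ consists of $2N+1$ disjoint moving discs. The discs at heights $j-1$ and $j+1$ change places, and the others stay fixed. Every element of $\mathfrak S$ is realized by at most $N^2$ exchanges.

*Step 2: a map of three-space.* Let $\Lambda=2000N^2$. On the hyperplane $\sum_i t_i=1$, use the coordinates
$$(\xi,\eta,z)=\Lambda\big(t_1-t_2,\ t_3-t_4,\ \max\{t_1,t_2\}-\max\{t_3,t_4\}\big).$$
Conversely, $\Lambda t$ equals $(z-\xi_-,z-\xi_+,-\eta_-,-\eta_+)$ up to a multiple of $(1,1,1,1)$. So moving $(\xi,\eta,z)$ by at most $5N$ changes each $t_i$ by at most $1/100$.

Let $\Gamma$ be the union of the $\xi$-axis and the $\eta$-axis. It consists of four rays. On the $i$th ray, at distance $\ell$ from the origin, $t_i=\frac14-\frac{3\ell}{4\Lambda}$ and the other three coordinates equal $\frac14+\frac{\ell}{4\Lambda}$.

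Write $t_{(l)}$ for the $l$th largest coordinate of $t$. The three largest coordinates include both members of one of the pairs $\{t_1,t_2\}$, $\{t_3,t_4\}$, and the larger member of the other. Hence
$$\Lambda(t_{(1)}-t_{(3)})\ge\max\{|z|,\min\{|\xi|,|\eta|\}\}\ge\tfrac12\,\mathrm{dist}((\xi,\eta,z),\Gamma).\tag{6}$$

Start with the map $(\xi,\eta,z)\mapsto(\xi,\eta,\zeta(z))$. It acts as $Z$ in every plane perpendicular to a ray. Along the segment $\Lambda/10\le\ell\le\Lambda/5$ of the $i$th ray, insert exchanges, one per unit length, so that the disc starting at height $\sigma_i(j)$ ends at height $j$. Insert none if $\sigma_i$ is the identity. Call the resulting map $\Theta$.

The changes take place within distance $N+1$ of the four segments, hence in disjoint regions of the interior of $\Delta$. The map $\Theta$ is $O(1)$-Lipschitz and moves points by at most $4N$.

Let $U=\{\mathrm{dist}(\Theta(\cdot),\Gamma)<1/4\}$. Away from the changes, $U$ consists of the $\frac14$-neighborhoods of the crosses $\Gamma+(0,0,j)$. Along the segments, it consists of the moving discs. Thus $U$ is a disjoint union of open sets $U_j$ with $(0,0,j)\in U_j$. Beyond the $i$th segment, $U_{\sigma_i(j)}$ lies at height $j$.

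*Step 3: the functions.* For $t\in\Delta$, let $t'$ be the point of the hyperplane corresponding to $\Theta(\xi,\eta,z)$. Put
$$a_i=\Lambda\big(t'_i-\max\{t'_{(3)},\tfrac18\}\big)_+,\qquad b_j=\mathbf 1_{U_j}\cdot\big(\tfrac14-\mathrm{dist}(\Theta,\Gamma)\big).$$
These functions are $O(\Lambda)$-Lipschitz in $t$; for $b_j$, note that the second factor vanishes on $\partial U_j$. By (6) and $t'_{(1)}\ge1/4$, their sum is at least $1/16$. Dividing by the sum defines $a_i^\sigma$ and $b_j^\sigma$.

Property (a) is immediate. If $t_i=0$, then $t_i'\le1/100$, so $a_i=0$. A point of $U$ lies within $5N$ of $\Gamma$, so three of its coordinates $t_l$ are positive. This proves (b). A point of $U$ with $t_i=0$ lies near the $i$th ray and beyond its segment. Since $\Theta$ is unchanged on $\partial\Delta$, (c) follows. □

Let $\Sigma_d$ denote the probability vectors with at most $d$ nonzero entries, with the $\ell^1$ metric. Their coordinates are indexed by a finite set of *labels*, which may change from one use to the next. Two vectors *touch* if their supports meet.

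**Lemma 3.3** Let $d\ge4$, and let $Y\subset\Sigma_d$ be finite. There is a signed random map $Y\to\Sigma_{d-1}$, consisting of $O(N^2)$-Lipschitz maps, with the following property. If $\psi:S\to\Sigma_{d-1}$ is an $N$-view and $\psi(y)$ touches $\psi(y')$, then $y$ and $y'$ are joined by a chain in $S$ whose consecutive members touch.

*Proof* We may assume that there are more than $d$ labels. For a set $A$ of labels with $1\le|A|\le d$, put
$$y_A=\Big(\min_{v\in A}y_v-\max_{v\notin A}y_v\Big)_+ .$$
At most one set of each size has $y_A>0$, and such a set lies in the support of $y$. Moreover, $\sum_Ay_A=\max_vy_v\ge1/d$, and $y\mapsto(y_A)$ is $O(1)$-Lipschitz.

Consider the quadruples $\mathbf A=(A_1,\dots,A_4)$ with $|A_i|=i$, and the triples $\mathbf A\setminus A_i$. Attach an independent uniform permutation $\rho\in\mathfrak S$ to each quadruple and each triple. For $s\ge0$ and $t\in\Delta$, define
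$$J\Big(s\sum_it_ie_{A_i}\Big)=s\Big(\sum_ia^\sigma_i(t)\,e_{A_i}+\sum_jb^\sigma_j(t)\,e_{\rho_{\mathbf A}(j)}\Big),\qquad\sigma_i=\rho_{\mathbf A}^{-1}\rho_{\mathbf A\setminus A_i}.$$
The new labels are the sets $A$ and the elements of $\Omega$.

On the face $t_i=0$, the last sum equals $\sum_jb_j^{\rm id}(t)e_{\rho_{\mathbf A\setminus A_i}(j)}$. By Lemma 3.2(b) and (c), $J(w)$ is therefore well defined, and it depends only on permutations attached to sets in the support of $w$. The map $J$ preserves the $\ell^1$ norm and is $O(N^2)$-Lipschitz on each orthant. Passing through the coordinatewise minimum of two vectors gives the same bound globally. Hence
$$\psi_0(y)=\frac1{\max_vy_v}\Big(J\big((y_A)_{|A|\le4}\big)+\sum_{|A|>4}y_Ae_A\Big)$$
is an $O(N^2)$-Lipschitz map into $\Sigma_{d-1}$. Each of its values uses at most one label from $\Omega$. Multiplying all the permutations on the left by a fixed element of $\mathfrak S$ only renames these labels. So the law of $\psi_0$ is $\mathfrak S$-invariant.

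Take independent maps $\nu$ from Lemma 3.1 on the two parity classes of $\Omega$, which have $N$ and $N+1$ elements. The required signed random map is obtained from $\psi_0$ by replacing each $e_j$ with $e_{\nu(j)}$. This increases neither distances nor support sizes.

Let $|S|\le N$, and suppose that $S=S_1\sqcup S_2$, where no member of $S_1$ touches a member of $S_2$. The two parts use different sets $A$, and hence different permutations. Thus $\psi_0|_{S_1}$ and $\psi_0|_{S_2}$ are independent, and they can share only labels from $\Omega$.

Condition on their two $\mathfrak S$-orbits. In each parity class, the labels of the two parts then form independent uniform tuples of total length at most $N$. By Lemma 3.1, every outcome in which the parts share a label after $\nu$ is applied has weight zero. Taking for $S_1$ the set of points joined to $y$ proves the lemma. □

**Theorem 3.2** Let $n\ge3$ and $N\ge1$. There is $L=O(N^{2n})$, with $L\ge1$, such that every finite $X\subset\mathbb R^n$ carries a signed random map $E:X\to\mathbb R^5$ with these properties:

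(a) all its maps are $L$-Lipschitz and bounded in norm by $1$;

(b) in every $N$-view, $\|x-x'\|\ge1$ implies $\|E(x)-E(x')\|\ge1/L$.

*Proof* Take a standard periodic triangulation of $\mathbb R^n$ with mesh $1/(2N)$. Barycentric coordinates give an $O(N)$-Lipschitz map $X\to\Sigma_{n+1}$. Points whose images touch are at distance at most $1/N$.

Apply Lemma 3.3 independently $n-2$ times, each time on the finite set of values obtained so far. This gives a signed random map $y:X\to\Sigma_3$ with Lipschitz constant $O(N^{2n-3})$. By (2) and induction, two points whose images touch in an $N$-view are joined within that view by steps of length at most $1/N$. Their distance is therefore less than $1$.

Let $Q=3N$. Send the labels independently and uniformly to $[Q]$, and then apply the map $\nu$ of Lemma 3.1 for $[Q]$. Call the result $\iota$. Every $Q$-view of $\iota$ is injective. To see this, separate one label from the others, condition on the coincidences among the others before $\nu$ is applied, and use Lemma 3.1.

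Put
$$E(x)=\tfrac13\sum_vy_v(x)\,(s_v,s_v^2,s_v^3,s_v^4,s_v^5),\qquad s_v=\iota(v)/Q .$$
Then (a) holds. An $N$-view of $E$ arises from an $N$-view of $y$ and a $Q$-view of $\iota$. If $\|x-x'\|\ge1$, the two points therefore use disjoint sets of at most three nodes $s_v$ each.

By Lagrange interpolation, some polynomial of degree at most $5$, with coefficients $O(Q^5)$, equals $1$ on the first set and $0$ on the second. The vector of its nonconstant coefficients has inner product $1/3$ with $E(x)-E(x')$. This proves (b). □

**Corollary 3.1** Let $n\ge3$ and $\alpha\in(0,1)$, and let $r$ be the least integer with $r(1-\alpha)>1$. There is $M\le(2N)^{O(1)}$ such that every finite subset of the unit sphere of $\mathbb R^n$ carries a signed random map $G$ into $\mathbb R^{5r}$, with $\|G\|=O(1)$, whose $N$-views satisfy
$$M^{-1}\|u-u'\|^\alpha\le\|G(u)-G(u')\|\le M\|u-u'\|^\alpha .$$

*Proof* Put $\vartheta=\min\{1,\alpha r,(1-\alpha)r-1\}$ and $\lambda=(16L^2)^{1/\vartheta}$. Choose $l_0\ge0$ so that $\lambda^{-l_0}$ is below all distances in the given set. Take independent maps $E_l$ from Theorem 3.2, and put
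$$G_i(u)=\sum_{0\le l\le l_0,\ l\equiv i\ (\mathrm{mod}\ r)}\lambda^{-\alpha l}E_l(\lambda^lu),\qquad i\in[r].$$

Consider two distinct points of an $N$-view, at distance $s$. Let $j\ge0$ be least with $\lambda^js\ge1$. Then $\lambda^{-j}\le s\le\lambda^{1-j}$. After division by $\lambda^{-\alpha j}$, the increment of the $l$th term has norm

- at least $1/L$ if $l=j$;
- at most $2\lambda^{-\alpha(l-j)}$ if $l\ge j$;
- at most $L\lambda^{1-(1-\alpha)(j-l)}$ if $l<j$.

Summing over $l$ gives the upper bound $O(L\lambda)s^\alpha$. In the block that contains $j$, the terms with $l\ne j$ contribute at most $(4+2L)\lambda^{-\vartheta}\le1/(2L)$. This gives the lower bound $s^\alpha/(2L\lambda)$. □

### 3.3 Lower Bounds for Reformulations as VIs

Let $\mathscr G(n,\alpha,\kappa)$ be the class of orientation-preserving homeomorphisms $h$ of $\mathbb R^n$ that are positively homogeneous of degree $1$ and for which $h$ and $h^{-1}$ are $\alpha$-Hölder on $B$ with constant $\kappa$. The next lemma shows that the views constructed above are restrictions of such homeomorphisms.

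**Lemma 3.4** Let $n\ge4$ and $M\ge1$. Let $(u_i,v_i)$ be at most $N$ pairs of unit vectors with
$$M^{-1}\|u_i-u_j\|^\alpha\le\|v_i-v_j\|\le M\|u_i-u_j\|^\alpha .$$
Then there is $h\in\mathscr G(n,\alpha,\kappa)$, with $\kappa\le(2MN)^{O(1)}$, such that $h(u_i)=v_i$ for all $i$.

*Proof* Let $\varepsilon$ be a small constant multiple of $N^{-2}$. A random choice gives a unit vector $a$ with $|\langle a,u_i\rangle|\ge\varepsilon$ for all $i$. The vectors
$$w_{ij}=\langle a,u_i\rangle u_j-\langle a,u_j\rangle u_i$$
are orthogonal to $a$. A second random choice gives a unit vector $b\perp a$ with $|\langle b,w_{ij}\rangle|\ge\varepsilon\|w_{ij}\|$ for all $i,j$.

Let $P$ be the orthogonal projection onto the plane spanned by $a$ and $b$, and put $\hat u_i=Pu_i/\|Pu_i\|$. Then $\|Pu_i\|\ge\varepsilon$, and
$$\|\hat u_i-\hat u_j\|\ge|\det(Pu_i,Pu_j)|=|\langle b,w_{ij}\rangle|\ge\varepsilon^2\sin\angle(u_i,u_j)=\tfrac12\varepsilon^2\|u_i-u_j\|\,\|u_i+u_j\|.$$
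If $\|u_i+u_j\|<\varepsilon$, then $\langle a,u_i\rangle$ and $\langle a,u_j\rangle$ have opposite signs, and $\|\hat u_i-\hat u_j\|\ge2\varepsilon$. In all cases,
$$\|\hat u_i-\hat u_j\|\ge\tfrac12\varepsilon^3\|u_i-u_j\|.\tag{7}$$
Choose a projection $P'$ for the $v_i$ in the same way. After rotating the target, we may assume that the two planes are orthogonal.

We define positively homogeneous maps $F:\operatorname{im}P\to\ker P$ and $F':\operatorname{im}P'\to\ker P'$ with
$$F(Pu_i)=Pu_i+P'v_i-u_i,\qquad F'(P'v_i)=Pu_i+P'v_i-v_i .$$
By (7), the prescribed values of $F$ on the unit circle are $\alpha$-Hölder. Those of $F'$ are Lipschitz, because $\|u_i-u_j\|\le2M\|v_i-v_j\|$. All values and constants are at most $(2MN)^{O(1)}$. Extend each coordinate to the circle by McShane's theorem [18], and then extend homogeneously.

The shears $S=\mathrm{id}+F\circ P$ and $S'=\mathrm{id}+F'\circ P'$ have inverses $\mathrm{id}-F\circ P$ and $\mathrm{id}-F'\circ P'$. They are isotopic to the identity, and $S(u_i)=S'(v_i)$. The maps $S^{\pm1}$ are $\alpha$-Hölder on bounded sets, and $(S')^{\pm1}$ are Lipschitz. So $h=(S')^{-1}\circ S$ has the required properties. □

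The lower bound already holds for the following simple WHGVIs.

**Example 3.1** Let $K$ be any closed convex set containing $0$, for instance a cube or $\mathbb R^n_+$. Let $h\in\mathscr G(n,\alpha,\kappa)$, and put
$$f=g=h+2e_1 .\tag{8}$$
Then $f^\infty=g^\infty=h$, so the hypotheses listed in Remark 3.1 hold. The natural map equals $g$, and the unique solution is $h^{-1}(-2e_1)$. At a point with residual at most $1$, the first coordinate of $h$ is negative.

**Theorem 3.3** Let $\alpha\in(0,1)$, let $r$ be the least integer with $r(1-\alpha)>1$, and let $n\ge5r+1$. There is $c=c(n,\alpha)>0$ such that the following holds for all $\kappa\ge3$. Consider the problem of finding a point with residual at most $1$ in Example 3.1, given $h\in\mathscr G(n,\alpha,\kappa)$. Every VI reformulation of dimension $m$ and depth $k$ satisfies
$$mk\ge c\kappa^c .$$
Every reduction of this problem to End-of-Line has depth at least $c\kappa^c$.

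*Proof* Fix $N$ and a finite set $X\subset\mathbb R^n$. Apply Corollary 3.1 to the directions of the nonzero points of $X$. Define a signed random map on $X$ by $0\mapsto0$ and
$$x\mapsto\|x\|\,v(x/\|x\|),\qquad v(u)=\frac{(1,G(u),0,\dots,0)}{\sqrt{1+\|G(u)\|^2}} .$$
Its first coordinate is never negative.

The map $y\mapsto(1,y)/\sqrt{1+\|y\|^2}$ is bi-Lipschitz on bounded sets. By Lemma 3.4, every $N$-view therefore extends to a member of $\mathscr G(n,\alpha,\kappa)$, provided that $\kappa\ge(2N)^C$ for a constant $C=C(n,\alpha)$. No point of the view has residual at most $1$ for this extension.

Lemma 2.2 with $N=\lfloor\kappa^{1/C}/2\rfloor$ now gives both bounds for large $\kappa$. Decreasing $c$ covers the remaining values. □

**Remark 3.2** The solution in Example 3.1 has norm at most $2\kappa$. A point with residual at most $1$ is found by evaluating $h$ on a net of $\kappa^{O(1)}$ points. So Theorem 3.3 is sharp up to the exponent: an exact VI solver, supplied free of charge, saves at most a power over exhaustive search. For the same instances, Theorem 3.1 with $p=2$ uses $n$ variables and two evaluations of $h$ per point.

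We finally consider a computational form of the Hartman–Stampacchia-type theorem [22, Theorem 3.6], in which injectivity is not promised.

**Definition 3.1** Let $K=[-1,1]^n$ and $\kappa\ge3$. An instance of $\mathrm{HS}(n,\kappa)$ consists of $\kappa$-Lipschitz maps $f$, $g$ and $g^\infty$, where $g^\infty$ is positively homogeneous of degree $1$ and $\|g-g^\infty\|\le\kappa$. An acceptable output is a point with residual at most $1/\kappa$, or a $\kappa$-collision of $g^\infty$.

**Theorem 3.4** Fix $n\ge6$.

(a) End-of-Line reduces efficiently to HS.

(b) Every reduction of $\mathrm{HS}(n,\kappa)$ to End-of-Line has depth at least $c\kappa^{1/(2n)}$, where $c=c(n)>0$. The same bound holds for $mk$ in every VI reformulation.

(c) HS always has an acceptable output, and it reduces efficiently to the complete problem for PPA-$p$ for every prime $p$.

(d) For no prime $p$ does the complete problem for PPA-$p$ reduce efficiently to HS.

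*Proof* (a) For $F$ as in Lemma 2.1(a), take $g=g^\infty=\mathrm{id}$ and $f=\mathrm{id}-F\circ\Pi_K$, with $\kappa+1$ in place of $\kappa$. There are no collisions. The residual at $x$ is at least $\|\Pi_Kx-F(\Pi_Kx)\|$.

(b) We use only instances of the form (8), now with $h$ homogeneous and $\kappa$-Lipschitz. With $E$ from Theorem 3.2, consider the signed random map given by $0\mapsto0$ and
$$x\mapsto\|x\|\,\big(1,E(4x/\|x\|),0,\dots,0\big).$$
By McShane's theorem on the sphere, each $N$-view extends to a homogeneous $O(L)$-Lipschitz map. The first coordinate is nonnegative on the view, so the view contains no point with residual at most $1$.

Let $x=\rho u$ and $x'=\rho'u'$ belong to the view, where $u,u'$ are unit vectors, $0\le\rho\le\rho'\le1$ and $\|x-x'\|\ge1/2$. If $\rho'-\rho>1/(20L)$, the first coordinates of their images differ by more than $1/(20L)$. Otherwise $\rho\|u-u'\|\ge2/5$, so $\rho\ge1/5$ and $\|u-u'\|\ge1/4$. Then
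$$\|\rho E(4u)-\rho'E(4u')\|\ge\frac1{5L}-\frac1{20L}>\frac1{20L}.$$
Hence the view contains no $\kappa$-collision when $\kappa\ge20L$. Since $L=O(N^{2n})$, Lemma 2.2 applies with $N$ of order $\kappa^{1/(2n)}$.

(c) Apply Theorem 3.1 with $h=g^\infty$, $\Phi=(f,g)^{nat}_K$ and $b=\kappa+\sqrt n$. The radius $2R$ and the Lipschitz constant of $\Psi$ on that ball are $\kappa^{O(1)}$. The claim follows from Lemma 2.1(b).

(d) Otherwise, (c) for a prime $q\ne p$ would contradict Lemma 2.1(c). □

**Remark 3.3** (i) For a homogeneous map, invariance of domain says that injectivity implies surjectivity. The instances (8) ask only for an approximate preimage of $-2e_1$. So Theorems 3.3 and 3.4(b) show that invariance of domain has no efficient black-box reduction to Brouwer's fixed point theorem. The derivation in [16] uses the inverse map and is not such a reduction.

(ii) The weights (4) require division by every small prime, so they cannot be reduced modulo $p$. This explains why they defeat the integer count (3) but not the counts modulo $p$ behind Theorem 3.4(c).

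## 4 Conclusions

We proved that WHGVIs with an injective leading term cannot in general be converted efficiently into VIs from values of the maps. This holds for bi-Hölder homeomorphisms with any exponent $\alpha<1$, in a sufficiently large fixed dimension. Equivariant reformulations, on the other hand, exist for every prime. For Lipschitz data in dimension at least six, with collisions accepted as answers, the Hartman–Stampacchia-type problem lies strictly between PPAD and every PPA-$p$ in the black-box sense.

Our lower bounds do not cover maps promised to be bi-Lipschitz, randomized reformulations, or polynomial maps given by their coefficients. The least dimension in which the separation occurs also remains open.
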